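# One-Shot Coherence Distillation with Small Incoherent Gates: Random States Pay for Their Entropy Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Liu, Yuan, Chitambar and Winter showed that incoherent operations (IO), even dephasing-covariant ones (DIIO), distill coherence essentially optimally, whereas strictly incoherent operations (SIO) leave some coherence bound. We ask whether optimal distillation can be assembled from small IO gates when arbitrary SIO, adaptivity and unlimited depth are free. In the one-shot setting it cannot. A random state of rank $r$ in dimension $d=2^n$ yields $\log(d/r)$ cosbits under DIIO. We prove that, with high probability, IO gates on $k\ge2$ levels yield only $\max\{\log(d/r^2),0\}$, up to $O(\log k+\log n)$ at any fixed error. Here the yield is the net gain when an arbitrarily large reservoir of cosbits may be borrowed, and single-qubit Hadamard measurements attain it. At rank $d^{3/4}$, DIIO distills about $n/4$ cosbits, while no circuit of SIO and IO gates on at most $n/50$ qubits distills even one.

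## I. Introduction

The resource theory of coherence [1], [2] has several competing classes of free operations, and distillation divides them into two groups. The classes MIO, DIO, IO and $\mathrm{DIIO}=\mathrm{IO}\cap\mathrm{DIO}$ have essentially the same one-shot yield [3], [4], and they agree to second order for many copies [5]. Under SIO there is bound coherence [4], and it is generic [6], [7].

The bound coherent state of Zhao *et al.* [4, Sec. V-B] is unlocked by a very small addition to SIO: one qubit is measured in the Hadamard basis. Their general protocol [4, Thm. 4], however, uses one large measurement, and DIIO is the smallest class in which they place it. This raises a question. *Can the large measurement be replaced by many small ones, with arbitrary SIO in between?*

We determine the price of this replacement for random states. The entropy $\log r$ has to be subtracted from $\log d$ twice instead of once. In particular, SIO together with all IO gates of bounded size generates neither IO nor DIIO, even approximately.

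The closest earlier work is that of Narasimhachar [8], who bounds the number of levels that a distillation channel must measure coherently *in total*. Jones, Linden and Skrzypczyk [9] similarly limit the total number of Hadamard gates. Such bounds do not restrict our circuits, which may contain any number of Hadamard measurements. Our question is also related to unitary synthesis [10]–[12], since SIO contains every classical oracle. There one counts queries or gates, whereas here both are free and only the coherence consumed is counted.

Section II defines the circuits and states the main theorem. Section III gives a protocol based on Hadamard measurements, and Section IV proves an upper bound that is independent of circuit depth. Both apply to arbitrary states. Section V shows that they match for random states, and Section VI lists open questions.

## II. Incoherent Circuits and Distillation

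Logarithms are binary. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\|\cdot\|_{(s)}$ for the sum of the $s$ largest singular values. The letter $c$ denotes universal constants. The state $\Psi_M$ is the projector onto $M^{-1/2}\sum_{i=1}^M|i\rangle$, and $\Psi_2$ is a cosbit.

### A. Classes of incoherent circuits

An *incoherent instrument* is a finite family $\{K_\alpha\}$ with $\sum_\alpha K_\alpha^\dagger K_\alpha=\mathbb 1$, in which every column of every $K_\alpha$ has at most one nonzero entry. The output space may depend on $\alpha$.

**Definition 1.** An incoherent instrument has *width $k$* if its input basis can be partitioned into *cells* of size at most $k$ so that every row of every $K_\alpha$ is supported in one cell. A *circuit of width $k$* is a finite tree of such instruments, each chosen according to all earlier outcomes. The resulting channels form the class $\mathrm{IO}_k$.

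Width one is SIO, on systems of any size. An incoherent instrument acting on a $k$-level subsystem has width $k$. In particular, the *Hadamard measurement* $\{\langle+|\otimes\mathbb 1,\langle-|\otimes\mathbb 1\}$ has width two. Incoherent ancillas are free, and
$$\mathrm{SIO}=\mathrm{IO}_1\subseteq\mathrm{IO}_2\subseteq\dots\subseteq\mathrm{IO}.$$

### B. Coherence distillation

As in [4], $C^\varepsilon_{d,\mathcal O}(\rho)$ is the largest $\log M$ such that $\operatorname{Tr}\Psi_M\Lambda(\rho)\ge1-\varepsilon$ for some $\Lambda\in\mathcal O$. We also let circuits borrow pure coherence.

**Definition 2.** The *net distillable coherence* at width $k$ is
$$C_k^\varepsilon(\rho)=\sup\Big\{\log\frac MN:\ \operatorname{Tr}\Psi_M\Lambda(\rho\otimes\Psi_N)\ge1-\varepsilon,\ \ \Lambda\in\mathrm{IO}_k,\ M,N\in\mathbb N\Big\}.$$

A *random state of rank $r$* is $\rho=\Gamma\Gamma^\dagger/\operatorname{Tr}\Gamma\Gamma^\dagger$, where the $d\times r$ matrix $\Gamma$ has independent centered complex Gaussian entries of variance $1/r$. Equivalently, $\rho$ is the marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^r$.

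**Theorem 3.** *Let $d=2^n$ be sufficiently large, let $1\le r\le d$, and let $\rho$ be a random state of rank $r$. With probability at least $1-2/d$, the following hold for all $k\ge2$ and $0<\varepsilon<1$.*

*(a)* $C^\varepsilon_{d,\mathrm{DIIO}}(\rho)=\log(d/r)+O_\varepsilon(\log n)$. *The same holds for MIO, with or without a reservoir.*

*(b)* $C_k^\varepsilon(\rho)=\max\{\log(d/r^2),0\}+O_\varepsilon(\log k+\log n)$.

*(c) For all $M\ge N$ and $\Lambda\in\mathrm{IO}_k$,*
$$\operatorname{Tr}\Psi_M\Lambda(\rho\otimes\Psi_N)\le\frac NM+c\,k^{3/2}\Big(\frac{n^3\sqrt d}{r}\Big)^{1/8}.$$

The circuit may depend on $\rho$. The value $N/M$ in (c) is achieved by discarding $\rho$. Part (a) follows from [4] and is included for comparison.

| Operations | $0\le\sigma\le\frac12$ | $\frac12<\sigma\le1$ |
|---|---|---|
| MIO, DIO, IO, DIIO [3], [4] | $(1-\sigma)n$ | $(1-\sigma)n$ |
| $\mathrm{IO}_k$ with $2\le k\le2^{o(n)}$ [∗] | $(1-2\sigma)n$ | $0$ |

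*Table I. Net one-shot yield, up to $o(n)$, from a random $n$-qubit state of rank $2^{\sigma n}$. The asterisk marks the new result.*

## III. Distillation with Hadamard Measurements

### A. Replacing a large measurement

A unitary acts on linear functions on the unit sphere by a measure-preserving change of variables. This is the classical Koopman representation. After discretization, the change of variables becomes a permutation, which is an SIO. Very large ancillas are used in a related spirit in the one-query synthesis algorithm described in [11].

**Lemma 4.** *Let $U=\sum_y|y\rangle\langle y|^K\otimes U_y^Q$ be a controlled unitary, where $Q$ has $m$ qubits, and let $0<\delta\le\frac12$. There are $N,N'$ with*
$$\log(N/N')\le m+\log(5/\delta),$$
*and a circuit of SIO and $2m$ Hadamard measurements that maps every $\rho^{KQ}\otimes\Psi_N$ to within trace distance $2\delta$ of $\operatorname{Tr}_Q(U\rho U^\dagger)\otimes\Psi_{N'}$.*

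**Proof.** Put $S=2^m$. Take an equidistributed sequence $g_1,g_2,\dots$ on the unit sphere of $\mathbb C^S$, and a large integer $J$. Let $N=S^2J$, and label the reservoir basis by $w=(a,b,i)$, with $a,b\in\{0,1\}^m$ and $i\le J$. Define
$$g_w(x)=(-1)^{a\cdot x}g_i(x\oplus b),\qquad V|\phi\rangle=\sqrt{S/N}\sum_w\langle g_w|\phi\rangle\,|w\rangle.$$
Since $\sum_{a,b}|g_w\rangle\langle g_w|=S\mathbb 1$ for each $i$, the map $V$ is an isometry.

*Encoding.* On $|\phi\rangle|\Psi_N\rangle$, apply the diagonal instrument with Kraus operators
$$\sum_{x,w}\overline{g_w(x\oplus b')}\,|x,w\rangle\langle x,w|,\qquad b'\in\{0,1\}^m.$$
Then measure $Q$ in the Hadamard basis, with outcome $a'$. The amplitude of $|a,b,i\rangle$ becomes
$$(SN)^{-1/2}(-1)^{a\cdot b'}\langle g_{(a\oplus a',\,b\oplus b',\,i)}|\phi\rangle.$$
After a signed permutation, each of the $S^2$ outcomes has applied $V/S$. So $V$ is implemented exactly.

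*Rotation.* As $J\to\infty$, the empirical measures of $(g_w)_w$ and $(U_yg_w)_w$ both tend to the uniform measure. Their quadratic transport distance therefore tends to zero. By Birkhoff's theorem, an optimal coupling can be taken to be a permutation. Thus, for large $J$, there are permutations $\pi_y$ with
$$\frac1N\sum_w\|g_{\pi_y(w)}-U_yg_w\|^2\le\frac{\delta^2}S.$$
Their permutation matrices satisfy $\|\Pi_yV-VU_y\|\le\delta$. Apply $\sum_y|y\rangle\langle y|\otimes\Pi_y$.

*Discarding.* With $H$ the Hadamard matrix,
$$V|x\rangle=H^{\otimes m}|x\rangle\otimes J^{-1/2}\sum_{b,i}\overline{g_i(x\oplus b)}\,|b,i\rangle.$$
Measure the register $a$ in the Hadamard basis and shift $b$ by the outcome. Up to trace distance $\delta$, the state is now $\operatorname{Tr}_Q(U\rho U^\dagger)\otimes|\gamma\rangle\langle\gamma|$, where $|\gamma\rangle=J^{-1/2}\sum_{b,i}\overline{g_i(b)}|b,i\rangle$.

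*Returning the reservoir.* A uniform unit vector has $\mathbb E\sum_b|g(b)|^4=2/(S+1)$. So for large $J$, the populations $p_z=|\gamma_z|^2$ satisfy $\sum_zp_z^2\le2/(SJ)$. Let $N'=\lceil\delta SJ/5\rceil$. The populations exceeding $1/(2N')$ then have total weight at most $4N'/(SJ)\le\delta$.

Project these levels away. On success we hold a pure state $\gamma'$ with all populations at most $1/N'$. Its population vector is therefore a mixture, with weights $\lambda_I$, of uniform distributions on sets $I$ of size $N'$. Choose bijections $\iota_I:I\to[N']$. The SIO with Kraus operators
$$\sqrt{\lambda_I/N'}\sum_{z\in I}(\gamma'_z)^{-1}|\iota_I(z)\rangle\langle z|,$$
completed arbitrarily off the support, converts $\gamma'$ into $\Psi_{N'}$. ∎

### B. An achievable lower bound

Recall $C_{\min}(\rho)=-\log\max_\sigma\|\sqrt\rho\sqrt\sigma\|_1^2$, where $\sigma$ ranges over incoherent states. We apply Lemma 4 to the hashing protocol of [2], [4].

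**Theorem 5.** *For every $n$-qubit state $\rho$ and $0<\varepsilon<1$,*
$$C_2^\varepsilon(\rho)\ge2C_{\min}(\rho)-n-5\log(1/\varepsilon)-15.$$
*Only SIO and Hadamard measurements are needed.*

**Proof.** Put $\ell=\lfloor C_{\min}(\rho)-2\log(4/\varepsilon)\rfloor$. If $\ell<0$, the bound is negative and there is nothing to prove.

Purify $\rho$ by a system $E$. The outcome $X$ of a computational basis measurement has $H_{\min}(X|E)=C_{\min}(\rho)$ [4, Sec. IV-A]. Surjective linear maps $\{0,1\}^n\to\{0,1\}^\ell$ are two-universal. By the leftover hash lemma [13], one of them gives a key within trace norm $2^{(\ell-H_{\min}(X|E))/2}\le\varepsilon/4$ of a uniform key independent of $E$.

Permute the basis so that the key is the register $K$, leaving $m=n-\ell$ qubits in $Q$. Write the purification as $\sum_y|y\rangle^K|\psi_y\rangle^{QE}$. With $\omega_y=\operatorname{Tr}_Q|\psi_y\rangle\langle\psi_y|$ and $\omega=\sum_y\omega_y$,
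$$\sum_y\|\omega_y-2^{-\ell}\omega\|_1\le\varepsilon/4.$$
If $y_0$ indexes the smallest summand, then $\sum_y\|\omega_y-\omega_{y_0}\|_1\le\varepsilon/2$.

Uhlmann's theorem and the Powers–Størmer inequality give unitaries $U_y$ on $Q$ with $\|U_y\psi_y-\psi_{y_0}\|^2\le\|\omega_y-\omega_{y_0}\|_1$. After the controlled unitary, the purification is within squared distance $\varepsilon/2$ of a multiple of $|\Psi_{2^\ell}\rangle|\psi_{y_0}\rangle$. Hence $K$ has overlap at least $1-\varepsilon/2$ with $\Psi_{2^\ell}$.

Lemma 4 with $\delta=\varepsilon/4$ now gives total error at most $\varepsilon$ and net gain at least $\ell-(n-\ell)-\log(20/\varepsilon)$. ∎

## IV. An Upper Bound at Unlimited Depth

Call a matrix $A$ with $d$ columns *$s$-admissible* if each row has at most $s$ nonzero entries, $\|A\|_2\le1$ and $\|A\|^2\le1/s$. The number of rows is arbitrary. Define
$$\theta_s(\rho)=\sup_{A\ s\text{-admissible}}\big\|A(d\rho-\mathbb 1)A^\dagger\big\|_{(s)}.$$
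The sparsity condition gives $C_0(A^\dagger A)\le\log s$, the type of incoherent rank constraint found in the SIO formula [4, Thm. 10].

**Theorem 6.** *Let $\rho$ be a state on $\mathbb C^d$, let $s$ be an integer with $3k\le s\le\sqrt d$, and suppose $\theta_s(\rho)\le\theta$ with $0<\theta\le1$. For all $M,N$ and $\Lambda\in\mathrm{IO}_k$,*
$$\operatorname{Tr}\Psi_M\Lambda(\rho\otimes\Psi_N)\le\frac NM+50\,\theta^{1/4}\left(1+\sqrt{\frac{k^3dN}{s^2M}}\right).$$

The Kraus operators of a deep circuit need not be sparse, but their rows fill up gradually. We will set each row aside just before it becomes too full or too heavy, and then bound the total effect of these removals. This bookkeeping is in the spirit of the semi-classical one-way-to-hiding lemma [14].

### A. Monitoring a circuit

**Lemma 7.** *Let $\Lambda\in\mathrm{IO}_k$ act on $\mathbb C^d\otimes\mathbb C^N$, and let $3k\le s\le\sqrt d$. On a finite filtered probability space there are adapted matrices $A_t$ with $d$ columns, projectors $P_t$, and operators $0\le W_t\le\mathbb 1$, such that*
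$$A_0=d^{-1/2}\,\mathbb 1\otimes|\Psi_N\rangle,\qquad W_0=\Lambda^*(\Psi_M),$$
*and $A_t=0$ for all $t$ beyond a fixed time $\tau$. Put $B_t=P_tA_t$ and $A_t^+=A_t-B_t$, and let $\mathbb E_t$ denote conditional expectation at time $t$. Then:*

1. $\mathbb E_t[A_{t+1}^\dagger A_{t+1}]=A_t^{+\dagger}A_t^+$ *and* $\mathbb E_t[A_{t+1}^\dagger W_{t+1}A_{t+1}]=A_t^{+\dagger}W_tA_t^+$.
2. *The matrix $B$ obtained by stacking $B_0,\dots,B_\tau$ is always $s$-admissible.*
3. $\mathbb E\sum_t\operatorname{Tr}P_tW_t\le1+6k^3dN/(sM)$.

**Proof.** For a vertex $v$ of the circuit, let $\Lambda_v$ be the channel performed from $v$ onwards, and put $W^v=\Lambda_v^*(\Psi_M)$. Since $\Lambda_v$ is incoherent, the diagonal entries of $W^v$ are at most $1/M$. If $v\alpha$ are the children of $v$, then $W^v=\sum_\alpha K_\alpha^\dagger W^{v\alpha}K_\alpha$.

*The process.* We construct matrices $T_t$ with $dN$ columns and set $A_t=T_tA_0$. The nonzero rows of $T_t$ are divided into *groups*. The *size* of a group is its number of nonzero columns, and its *weight* is its squared Hilbert–Schmidt norm. Start at the root with $T_0=\mathbb 1$ and one group per row. Put $L=s/(3k)$.

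At time $t$, first *remove* every group whose size or weight is at least $L$. Let $P_t$ project onto the range of the removed part of $T_t$. Then $T_t^+=(\mathbb 1-P_t)T_t$ is $T_t$ with those rows set to zero. At a leaf of the circuit, remove everything and take $P_t=\mathbb 1$.

If $A_t^+=0$, stop and set all later matrices to zero. Otherwise make one of the following two moves.

- *Gate move, made when we are at a vertex $v$.* Let $T_{t+1}$ be the stack of the blocks $K_\alpha T_t^+$, and let $W_{t+1}=\bigoplus_\alpha W^{v\alpha}$. Group the rows $(\alpha,z)$ according to the cell that supports row $z$ of $K_\alpha$. Continue with reading moves.

- *Reading move.* Let $w_\alpha$ be the fraction of $\|A_t^+\|_2^2$ in block $\alpha$, and set the blocks of $T_t^+$ with $w_\alpha=0$ to zero. If only one block $\alpha$ remains, take it as $T_{t+1}$, put $W_{t+1}=W^{v\alpha}$, and move to the vertex $v\alpha$.

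  Otherwise choose numbers $u_\alpha$ with $p=\sum_\alpha u_\alpha w_\alpha\in[\frac13,\frac23]$. If all $w_\alpha\le\frac23$, do so with $u_\alpha\in\{0,1\}$. If not, take $u_\alpha=\frac12$ on the dominant block and $0$ elsewhere. With probability $p$, multiply each block $\alpha$ by $\sqrt{u_\alpha/p}$. With probability $1-p$, multiply it by $\sqrt{(1-u_\alpha)/(1-p)}$. Keep the groups, and put $W_{t+1}=W_t$.

Each random move either eliminates a block or halves the ratio of the dominant fraction to the rest. Nonzero columns are removed at most $dN$ times. So every branch terminates, and the binary tree of possibilities is finite. Property 1 follows directly from the definitions of the moves.

*The groups.* Whenever we are at a vertex, each column of $T_t^+$ has at most one nonzero entry, and each row has size and weight below $L$. A gate move forms each group by applying an isometry to at most $k$ such rows. A reading move does not increase sizes and at most triples weights. Consequently, at all times:

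- different groups occupy disjoint sets of columns;
- every group has size and weight at most $3kL=s$;
- every group has rank at most $k$, and at most $k$ nonzero rows in each block.

*Property 2.* A removed column stays zero, so all groups removed along one branch occupy disjoint sets of columns. Their stack $T$ therefore has $s$-sparse rows and $\|T\|^2\le s$. Thus $B=TA_0$ has $s$-sparse rows and $\|B\|^2\le s/d\le1/s$. The moves satisfy $\|A_{t+1}\|_2=\|A_t^+\|_2$, which gives $\|B\|_2=\|A_0\|_2=1$.

*Property 3.* At most $dN/L$ groups are removed because of their size. Since $\mathbb E_t\|T_{t+1}\|_2^2\le\|T_t^+\|_2^2$, we have $\mathbb E\|T\|_2^2\le dN$. So on average at most $dN/L$ groups are removed because of their weight.

On the rows of one group, $W_t$ is block diagonal with positive blocks of trace at most $k/M$. The group has rank at most $k$, so it contributes at most $k^2/M$ to $\operatorname{Tr}P_tW_t$. The final removal at a leaf contributes $\operatorname{Tr}\Psi_M=1$. The expected total is at most $1+(2dN/L)(k^2/M)$. ∎

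### B. Proof of Theorem 6

Use the process of Lemma 7, and put $R=\sqrt{d\rho}$ and $Y=BR$. Iterating property 1 gives
$$A_t^\dagger A_t\le\mathbb E_t[B^\dagger B],\qquad\mathbb E[B^\dagger B]=\mathbb 1/d,\qquad\mathbb E\|Y\|_2^2=1.\tag{1}$$

*Step 1: consequences of admissibility.* Separate the $s$ eigenvalues of largest modulus of $YY^\dagger-BB^\dagger=B(d\rho-\mathbb 1)B^\dagger$. By property 2,
$$YY^\dagger=BB^\dagger+Z_1+Z_2,\qquad\|Z_1\|_1\le\theta,\quad\|Z_2\|\le\theta/s.$$
So the $j$ largest eigenvalues of $YY^\dagger$, and hence of $Y^\dagger Y$, sum to at most $\theta+2j/s$. For every projector $F$,
$$\|YF\|_2^2\le\theta+\tfrac2s\operatorname{Tr}F.\tag{2}$$

Let $F_1$ be the spectral projector of $Y^\dagger Y$ for eigenvalues above $4/s$. Put $Y_1=YF_1$ and $Y_0=Y-Y_1$. Since $\frac2s\operatorname{Tr}F_1\le\frac12\|Y_1\|_2^2$, (2) gives
$$\|Y_1\|_2^2\le2\theta,\qquad\|Y_0\|^2\le4/s.\tag{3}$$
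Now consider
$$D=Y_0Y^\dagger-BB^\dagger=Y_0Y_0^\dagger-BB^\dagger=Z_2+(Z_1-Y_1Y_1^\dagger).$$
It satisfies $\|D\|\le4/s$ and $\mathbb E\|D\|_1\le2$. Pairing $D$ with the last expression yields
$$\mathbb E\|D\|_2^2\le2\cdot\frac\theta s+\frac4s\cdot3\theta=\frac{14\theta}s.\tag{4}$$

*Step 2: controlling $Y_1$ at all times.* We use Cuculescu's projections [15] for the positive martingale $\Omega_t=\mathbb E_t[Y_1^\dagger Y_1]$. Let $\lambda=\sqrt\theta/s$ and $q_{-1}=\mathbb 1$. Within the range of $q_{t-1}$, let $q_t$ be the spectral projector of $q_{t-1}\Omega_tq_{t-1}$ for eigenvalues at most $\lambda$.

The $q_t$ are adapted and decreasing, and $q_t\Omega_tq_t\le\lambda\mathbb 1$. Moreover,
$$\lambda\,\mathbb E\operatorname{Tr}(\mathbb 1-q_\tau)\le\sum_t\mathbb E\operatorname{Tr}(q_{t-1}-q_t)\Omega_t=\mathbb E\|Y_1(\mathbb 1-q_\tau)\|_2^2\le2\theta.$$
By (2),
$$\mathbb E\|Y(\mathbb 1-q_\tau)\|_2^2\le\theta+4\sqrt\theta\le5\sqrt\theta.\tag{5}$$

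*Step 3: telescoping.* Put $G_t=Rq_tR-\mathbb 1$ and $\varphi_t=\mathbb E\operatorname{Tr}W_tA_tG_{t-1}A_t^\dagger$. Then $\varphi_{\tau+1}=0$. Since $\operatorname{Tr}W_0(\mathbb 1/d\otimes\Psi_N)\le\operatorname{Tr}W_0/d\le N/M$,
$$\operatorname{Tr}\Psi_M\Lambda(\rho\otimes\Psi_N)\le N/M+\varphi_0.\tag{6}$$
With $S_t=A_tG_tA_t^\dagger$, property 1 gives
$$\varphi_t-\varphi_{t+1}=\mathbb E\operatorname{Tr}W_tA_tR(q_{t-1}-q_t)RA_t^\dagger+\mathbb E\operatorname{Tr}W_t\big[S_tP_t+P_tS_t(\mathbb 1-P_t)\big].$$
By (1), the first term is at most $\mathbb E\|Y(q_{t-1}-q_t)\|_2^2$. By (5), these terms sum to at most $5\sqrt\theta$.

For the second term, use $\|P_tW_t\|_2^2\le\operatorname{Tr}P_tW_t$ and $S_tP_t=A_tG_tB_t^\dagger$. Cauchy–Schwarz, property 3 and (1) give
$$\varphi_0\le5\sqrt\theta+2\Sigma\sqrt{1+\frac{6k^3dN}{sM}},\qquad\Sigma^2=\sum_t\mathbb E\|BG_tB_t^\dagger\|_2^2.\tag{7}$$

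*Step 4: bounding $\Sigma$.* Decompose
$$BG_tB_t^\dagger=Y_1q_tRB_t^\dagger-Y_0(\mathbb 1-q_t)RB_t^\dagger+(Y_0RB_t^\dagger-BB_t^\dagger),$$
and recall that the matrices $B_tR$ are the row blocks of $Y$. For the first summand, conditioning at time $t$ gives
$$\sum_t\mathbb E\|Y_1q_tRB_t^\dagger\|_2^2=\sum_t\mathbb E\operatorname{Tr}B_tRq_t\Omega_tq_tRB_t^\dagger\le\lambda\,\mathbb E\|Y\|_2^2=\frac{\sqrt\theta}s.$$
For the second, (3), (5) and $q_t\ge q_\tau$ give
$$\sum_t\mathbb E\|Y_0(\mathbb 1-q_t)RB_t^\dagger\|_2^2\le\frac4s\,\mathbb E\|Y(\mathbb 1-q_\tau)\|_2^2\le\frac{20\sqrt\theta}s.$$
The third summands are the column blocks of $D$, so (4) bounds their contribution.

Hence $\Sigma\le(1+\sqrt{20}+\sqrt{14})\,\theta^{1/4}/\sqrt s\le10\,\theta^{1/4}/\sqrt s$. Substituting into (7) and (6) proves the theorem. ∎

## V. Distillation from Random States

### A. Sparse tests of a random state

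**Proposition 8.** *Let $\rho$ be as in Theorem 3. With probability at least $1-1/d$,*
$$\theta_s(\rho)\le c\sqrt{sn^3/r}\qquad\text{for all integers }1\le s\le\min\{\sqrt d,\ r/n^3\}.$$

**Proof.** An admissible matrix can have arbitrarily many rows, so a direct union bound is not available. We first treat matrices with few parameters, then reduce to them by Maurey's sampling method [16].

*Matrices with few parameters.* Put $G=\Gamma\Gamma^\dagger-\mathbb 1$. For a fixed Hermitian $\Xi$ with eigenvalues $\xi_i$, the variable $\operatorname{Tr}\Xi G$ is distributed as $\frac1r\sum_i\sum_{j\le r}\xi_i(e_{ij}-1)$, with independent standard exponentials $e_{ij}$. By Bernstein's inequality, with probability at least $1-2e^{-h}$,
$$|\operatorname{Tr}\Xi G|\le c\Big(\sqrt{h/r}\,\|\Xi\|_2+(h/r)\|\Xi\|\Big).\tag{8}$$
Take $\Xi=\mathbb 1$ and $h=O(n)$. Except with probability $1/(2d)$, we get $d\rho=\kappa\Gamma\Gamma^\dagger$ with $|\kappa-1|\le c\sqrt{n/(dr)}$, and $\|G\|\le3d$.

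Let $\mathcal S_s$ be the set of $s\times d$ matrices that are sums of $s$ terms $uv^\dagger$, with $\|u\|,\|v\|\le1$ and $v$ being $s$-sparse. It has a $d^{-6}$-net in $\|\cdot\|_2$ of cardinality $e^{O(s^2n)}$. Apply (8), with $h=O(s^2n)$, to the Hermitian part of $X'^\dagger X$ for all pairs of net points and all $s\le\sqrt d$. Except with further probability $1/(2d)$, all $X,X'\in\mathcal S_s$ satisfy
$$|\operatorname{Re}\operatorname{Tr}XGX'^\dagger|\le c\Big(s\sqrt{\tfrac nr}\,\|X\|_2+\tfrac{s^2n}r\|X\|\Big)\|X'\|+\frac cd.\tag{9}$$
The last term absorbs the net error, since $\|G\|\le3d$ and $\|X\|_2,\|X'\|_2\le s$. Fix $\Gamma$ with these properties.

*Sampling.* Let $A$ be $s$-admissible, with rows $v_z^\dagger$. Let $Q$ be a contraction with $s$ rows and columns $u_z$, so that $QA=\sum_zu_zv_z^\dagger$. Put
$$p_z=\tfrac12\big(\|u_z\|^2/s+\|v_z\|^2\big),\qquad\text{so that}\quad\sum_zp_z\le1.$$
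Let $X_1,\dots,X_s$ be independent, each equal to $u_zv_z^\dagger/(sp_z)$ with probability $p_z$, and zero with the remaining probability. Then $\|X_i\|=\|X_i\|_2\le s^{-1/2}$. So $X=\sum_iX_i$ lies in $\mathcal S_s$, with $\mathbb EX=QA$ and $\mathbb E\|X\|_2^2\le2$. Also
$$\sum_i\mathbb EX_iX_i^\dagger\le\tfrac2sQQ^\dagger\le\tfrac2s\mathbb 1,\qquad\sum_i\mathbb EX_i^\dagger X_i\le2A^\dagger A\le\tfrac2s\mathbb 1.$$

We use the matrix Bernstein inequality [17, Thm. 6.1.1]. For a sum of independent centered $s\times d$ matrices of norm at most $b$, whose two variance matrices have norm at most $\nu$, it bounds the expected norm by $\sqrt{2\nu\ln(s+d)}+\frac b3\ln(s+d)$. Together with $\|QA\|\le s^{-1/2}$, this gives $\mathbb E\|X\|\le cn/\sqrt s$.

Let $X'$ be an independent copy of $X$. Averaging (9) gives
$$|\operatorname{Tr}QAGA^\dagger Q^\dagger|\le c\Big(\sqrt{sn^3/r}+sn^3/r+1/d\Big)\le c\sqrt{sn^3/r}.$$
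For Hermitian $Z$ we have $\|Z\|_{(s)}\le2\sup_Q|\operatorname{Tr}QZQ^\dagger|$. Since $d\rho-\mathbb 1=\kappa G+(\kappa-1)\mathbb 1$ and $\|A\|_2\le1$, the claim follows. ∎

### B. Proof of Theorem 3

By standard tail bounds for the row norms and the operator norm of a Gaussian matrix, with probability at least $1-1/d$,
$$\max_x\rho_{xx}\le c(1+n/r)/d,\qquad\|\rho\|\le c/r.$$
Assume these bounds and the conclusion of Proposition 8. For incoherent $\sigma$, we have $\|\sqrt\rho\sqrt\sigma\|_1^2\le r\operatorname{Tr}\rho\sigma\le r\max_x\rho_{xx}$. Hence
$$C_{\min}(\rho)\ge\log(d/r)-O(\log n).\tag{10}$$

*(a)* By [4, Cor. 6], $C^\varepsilon_{d,\mathrm{DIIO}}(\rho)\ge C_{\min}(\rho)-O_\varepsilon(1)$, so (10) gives the lower bound. Conversely, every MIO satisfies
$$\operatorname{Tr}\Psi_M\Lambda(\rho\otimes\Psi_N)\le\|\rho\|\,dN/M,\tag{11}$$
which gives the upper bound.

*(b)* The lower bound follows from Theorem 5, (10) and $C_k^\varepsilon\ge0$.

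For the upper bound, let $r_0=\min\{r,\sqrt d\}$, so that $\log(d/r_0^2)=\max\{\log(d/r^2),0\}$. Put $s=\lfloor\beta r_0/n^3\rfloor$. Choose $\beta=\beta(\varepsilon)\in(0,1]$ so small that the bound $\theta=c\sqrt\beta$ from Proposition 8 satisfies $50\theta^{1/4}\le(1-\varepsilon)/3$.

If $s\ge3k$, Theorem 6 shows that overlap $1-\varepsilon$ requires
$$\frac MN\le\max\Big\{\frac3{1-\varepsilon},\ \frac{k^3d}{s^2}\Big\}.$$
If $s<3k$, then $r_0\le3kn^3/\beta$, and (11) gives $M/N\le d/(1-\varepsilon)$. In both cases,
$$\log(M/N)\le\log(d/r_0^2)+3\log k+6\log n+O_\varepsilon(1).$$

*(c)* We may assume that the claimed bound is below one. For a sufficiently large constant in (c), this forces $r$ to exceed a large multiple of $n^3\sqrt d$, and it forces $k\le d^{1/24}$. Proposition 8 and Theorem 6 then apply with $s=\lfloor\sqrt d\rfloor$ and $\theta=c(n^3\sqrt d/r)^{1/2}\le1$. Since $dN/(s^2M)\le4$, the claim follows. ∎

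### C. DIIO is not generated by small gates

**Corollary 9.** *Fix $0<\varepsilon<1$. For all large $n$ there is an $n$-qubit state from which DIIO distills $n/4-O_\varepsilon(\log n)$ cosbits with error $\varepsilon$, while every circuit of width $k\le2^{n/50}$ satisfies*
$$\operatorname{Tr}\Psi_M\Lambda(\rho)\le1/M+o(1),$$
*uniformly in $M$. In particular, some DIIO channel is at diamond distance at least $2(1-\varepsilon)-o(1)$ from all of $\mathrm{IO}_k$.*

**Proof.** Take $r=\lceil d^{3/4}\rceil$ and $N=1$ in Theorem 3. The error term in (c) is at most $cn^{3/8}d^{3/100-1/32}=o(1)$. Testing the output against $\Psi_M$ distinguishes the channels. ∎

**Remark 10.** For small fixed $\delta$, the cost $m$ in Lemma 4 is optimal in the worst case, up to $O(\log m)$. Indeed, for $r=\lceil d^{1/3}\rceil$ the protocol of Theorem 5 has $m=n/3+O(\log n)$, so a cheaper implementation would contradict Theorem 3(b).

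## VI. Discussion

The one-shot agreement between IO and MIO depends on large coherent measurements. For random states, IO gates on $o(n)$ qubits lose the entropy a second time, however many of them are used. Given a reservoir, they do no better to leading order than the single-qubit measurement that unlocks the example of [4].

Three questions remain open.

1. The lower bound in Theorem 3(b) borrows a reservoir whose size we do not bound. We do not know whether $\log(d/r^2)$ is achievable without it. The upper bounds hold in either case.
2. Our gates are incoherent instruments. Small MIO or DIO gates are not covered, because their Kraus operators can split a column among several rows.
3. Our upper bound for random states concerns a single copy. We do not know whether $\mathrm{IO}_k$, for some fixed $k$, attains the relative entropy of coherence on many copies of every state.
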